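# The Price of a Quantum Lunch: Nearly Tight Sample Bounds for Fully Quantum Learning at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum learner receives $n$ copies of an unknown joint state of an input and a label. It must then act on $K$ fresh inputs almost as well as the best channel from $d$ to $d'\ge2$ dimensions. We show that, at any fixed small error and in the worst case over data and bounded losses, the number of copies required is $\min\{d^2+K,\,d^2d'\}$, up to factors logarithmic in $d$ and $d'$. If training must end with a classical hypothesis, the number is $\Theta(d^2d')$. Nothing is assumed about the noise or the distribution of inputs, and running time is not considered. We also treat the fidelity cost used to train quantum neural networks.

---

Classical learning theory tells us what it costs to learn without prior knowledge. By the *No Free Lunch* (NFL) theorem, learning an arbitrary function $X\to Y$ takes a number of examples at least proportional to $|X|$ [1,2]. Conversely, at fixed accuracy $O(|X|\ln|Y|)$ examples suffice to compete with every such function, for any bounded loss, distribution and noise [2]. The hypothesis can then be used as often as we like.

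Quantum data changes this picture. An example is a physical system which cannot be read or copied. The best hypothesis may itself be a quantum state, and making predictions may use it up.

Poland, Beer and Osborne [3] asked for the limits on quantum devices that learn from fully quantum data. They proved that a unitary fitted exactly to $n$ noiseless pairs has average risk at least $1-(n^2+d+1)/(d(d+1))$. Their bound counts distinct pairs rather than physical copies. It has been extended to entangled data [4] and to finitely many measurements [5]. When the learner chooses the inputs, optimal query bounds are known for unitaries [6,7], and tomography of a general channel takes $\Theta(d^2d'^2)$ queries at fixed accuracy [8]. Without control of the inputs there are emulators for unitaries [9], learning guarantees for processes with classical inputs [10], and generalisation bounds [11].

Three works are closest to ours. Monràs, Sentís and Wittek [12] introduced the model used below, and showed that non-signalling learners become measure-first learners as the number of tests tends to infinity. Li, Theil, Harrow and Chuang [13] found inference tasks in which coherent processing needs exponentially fewer copies than measuring first. Yoshida, Miyazaki and Murao [14] used port-based teleportation [15] to store a channel for one retrieval with $\Theta(d^2/\sqrt\epsilon)$ queries, and left multiple retrievals open. To our knowledge, the sample complexity of the general learning problem has not been determined.

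Here we determine it, at fixed accuracy and up to logarithms, for all dimensions and every number of predictions. We prove an NFL theorem for all quantum learners together with a nearly matching converse. The main construction is a reusable processor: a program of $O(d^2+K)$ excitations, up to a logarithm, serves $K$ independent inputs, whereas separate teleportations would need of order $Kd^2$. We illustrate the results with the quantum neural networks (QNNs) of [16].

***Preliminaries***.—Let $A$ be an input system of dimension $d$, $Q$ an output system of dimension $d'\ge2$, and $B$ a label system of any finite dimension. A *task* is a known loss observable $0\le\ell\le\mathbb 1$ on $QB$. The data is an unknown state $\rho$ on $Z=AB$. The *risk* of a channel $\mathcal E:A\to Q$ and the optimal risk are

$$R_\rho(\mathcal E)=\operatorname{tr}[\ell\,(\mathcal E\otimes\mathrm{id}_B)(\rho)],\qquad R^*_\rho=\min_{\mathcal E}R_\rho(\mathcal E).$$

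For example, let $\rho$ be the average of the pairs $|\phi\rangle\otimes U|\phi\rangle$ over Haar-random $\phi$, and let $\ell=(\mathbb 1-F)/2$, with $F$ the swap. This gives half the risk of [3]. Classification, denoising and decoding are further examples.

The minimum is attained at an extreme channel, which has Kraus rank at most $d$ [17]. We therefore represent the optimal channel by an isometry $V:\mathbb C^d\to\mathbb C^D=Q\otimes\mathbb C^d$, where $D=dd'$.

A *learner* is any channel $Z^{\otimes n}\otimes A^{\otimes K}\to Q^{\otimes K}$. It receives $n$ copies of $\rho$ and the inputs of $K$ further copies. Its *excess risk* is the expected loss on $Q_jB_j$, averaged over the $K$ tests, minus $R^*_\rho$. Let $n_K(\epsilon)$ be the least $n$ such that every task has a learner with excess risk at most $\epsilon$ for every $\rho$. We write $K=\infty$ when the learner must measure the training set and output a classical description of a channel. Such a learner can serve any number of tests.

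We use standard representation theory [18]. Write $\pi_\nu$ for the irreducible representation of $\mathcal U(d)$ with highest weight $\nu_1\ge\dots\ge\nu_d$, acting on a space $\mathcal V_\nu^d$ of dimension $d_\nu$. Suppose that the highest weight $\mu$ of $(\mathbb 1/d)^{\otimes K}$ is measured. Then $\mu_1$ is distributed as the length of the longest weakly increasing subsequence of a uniform word in $\{1,\dots,d\}^K$ [19]. By a union bound,

$$\mathbb P[\mu_1\ge t]\le\binom Kt\binom{t+d-1}{t}d^{-t}\le\Big(\frac{4eK}{td}\Big)^t\le2^{-t}\tag{1}$$

for integers $t\ge\max\{d,22K/d\}$. In particular, $\mathbb E\mu_1\le d+22K/d$.

***The NFL theorem and its converse***.—Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$, $d'\ge2$, $1\le K\le\infty$ and $0<\epsilon\le1/20$,*

$$\boxed{\;n_K(\epsilon)\ge\frac c{\epsilon^2}\min\{K+d^2,\;d^2d'\}\;}\tag{2}$$

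$$\boxed{\;n_K(\epsilon)\le\frac C{\epsilon^2}\min\Big\{\Big(K+\frac{d^2\ln2d}{\epsilon}\Big)\ln d',\;\;d^2d'\ln\frac1\epsilon\Big\}.\;}\tag{3}$$

*The lower bound holds even under the promise $\rho_A=\mathbb 1/d$. Under that promise, the term $d^2\ln(2d)/\epsilon$ in (3) improves to $d^2/\sqrt\epsilon$.*

The lower bound allows the learner to process all test inputs together. The learners in the upper bound answer each input as it arrives, and every answer has excess risk at most $\epsilon$.

At fixed accuracy there are thus three regimes. The first $d^2$ predictions cost about as much as a single one. Each further prediction costs about one more example. At $K\approx d^2d'$ a classical hypothesis becomes affordable and the cost stops growing. For $K\le d^2$, keeping the hypothesis quantum saves a factor $d'$ up to logarithms, which is exponential in the number of output qubits.

***Proof of the converse***.—We first show how to train the program register of any processor, and then build a processor whose program is small and reusable.

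The first step combines the recovery theorem of Fawzi and Renner [20] with a chain-rule argument familiar from de Finetti theorems [21] and posterior sampling [22]. Aaronson [23] proved a related bound for classically described examples.

**Lemma 1.** *Let $0\le O\le\mathbb 1$ act on $M\otimes Z$. There is a channel $\mathcal P:Z^{\otimes n}\to M$ such that, for every $\rho$,*

$$\operatorname{tr}[O(\mathcal P(\rho^{\otimes n})\otimes\rho)]\le\min_\xi\operatorname{tr}[O(\xi\otimes\rho)]+\sqrt{\frac{\ln\dim M}{n+1}},$$

*where the minimum is over states on $M$.*

*Proof.* Let $\xi_\rho$ be a minimiser and $p$ a finitely supported prior. In the state $\sum_\rho p(\rho)\,\xi_\rho\otimes\rho^{\otimes(n+1)}$, the chain rule and data processing give

$$\sum_{k=0}^nI(M:Z_{k+1}|Z_1\cdots Z_k)=I(M:Z_1\cdots Z_{n+1})\le\ln\dim M.$$

So for some $k$ the summand is at most $\delta=\ln\dim M/(n+1)$.

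By [20], if $I(M:Z|Y)\le\delta$, then some channel $Y\to YM$ rebuilds the state from its $YZ$ marginal with squared fidelity at least $e^{-\delta}$. The trace distance is then at most $\sqrt\delta$. Apply this with $Y=Z_1\cdots Z_k$ and keep only $M$. This proves the claim on average over $p$. The minimax theorem gives a single channel for any finite set of states, and compactness of the set of channels gives one for all states. ∎

For a classical hypothesis, take an $\epsilon/4$-net of isometries in operator norm, of size at most $(12/\epsilon)^{2dD}$. Apply Lemma 1 to $O=\sum_V|V\rangle\langle V|\otimes V^\dagger\ell V$, where the $|V\rangle$ are orthonormal labels, and then measure $M$. This gives the second term of (3).

For the first term, our programs are polynomials. Let $\mathcal F_D$ be the space of polynomials in the conjugated entries $\overline{W}_{ia}$ of a $D\times d$ matrix $W$. For a partition $\nu$, the representation $\pi_\nu$ extends multiplicatively to maps $\pi_\nu(W):\mathcal V^d_\nu\to\mathcal V^D_\nu$. Every $f\in\mathcal F_D$ has a unique expansion over partitions with at most $d$ rows [18], which we use to define its norm:

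$$f(W)=\sum_\nu\sqrt{d_\nu}\operatorname{tr}[\pi_\nu(W)^\dagger\hat f_\nu],\qquad\|f\|^2=\sum_\nu\|\hat f_\nu\|_2^2 .$$

Thus $\mathcal F_D=\bigoplus_\nu\mathcal V^D_\nu\otimes\overline{\mathcal V^d_\nu}$. For square matrices, Schur orthogonality shows that the norm on $\mathcal F_d$ is that of $L^2(\mathcal U(d))$.

Let $T_{ia}$ be the adjoint of multiplication by $\overline W_{ia}$. For square matrices these are Toeplitz operators on the Hardy space of the matrix ball [24]. They commute with one another and lower the degree by one. Define

$$T=\sum_{i,a}T_{ia}\otimes|i\rangle\langle a|\;:\;\mathcal F_D\otimes\mathbb C^d\to\mathcal F_D\otimes\mathbb C^D,$$

and let $T_k$ denote $T$ applied to $k$ inputs in turn.

An isometry $V$ induces an isometry $\iota_V:\mathcal F_d\to\mathcal F_D$ by $\hat f_\nu\mapsto\pi_\nu(V)\hat f_\nu$. Its adjoint is the substitution $(\iota_V^\dagger g)(U)=g(VU)$. This substitution turns multiplication by $\overline W_{ia}$ into multiplication by $\overline{(VU)}_{ia}$. Taking adjoints gives

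$$T(\iota_V\otimes\mathbb 1)=(\iota_V\otimes V)\,T.\tag{4}$$

**Lemma 2.** *Let $\Pi_{\nu,k}$ project $\overline{\mathcal V^d_\nu}\otimes A^{\otimes k}$ onto those constituents $\bar\pi_\lambda$ of $\bar\pi_\nu(U)\otimes U^{\otimes k}$ which have $\lambda_d\ge0$. Then*

$$T_k^\dagger T_k=\bigoplus_\nu\mathbb 1_{\mathcal V_\nu^D}\otimes\Pi_{\nu,k}.\tag{5}$$

*If $f\in\mathcal F_d$ is a unit vector involving only partitions with $\nu_d\ge1$, then applying $T$ with program $\iota_Vf$, and discarding the program, implements*

$$X\mapsto\int dU\,|f(U)|^2\,VUXU^\dagger V^\dagger.\tag{6}$$

*Proof.* Consider square matrices first. There $T_k$ is the isometry $f\otimes\phi\mapsto f(U)U^{\otimes k}\phi$, followed by the projection of $L^2$ onto $\mathcal F_d$. For $u\in\mathcal V^d_\nu$ and $\zeta\in\overline{\mathcal V^d_\nu}\otimes A^{\otimes k}$, the isometry sends $u\otimes\zeta$ to

$$\sqrt{d_\nu}\,(\langle\bar u|\otimes\mathbb 1)(\bar\pi_\nu(U)\otimes U^{\otimes k})\zeta .$$

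The projection keeps exactly the matrix coefficients of the $\bar\pi_\lambda$ with $\lambda_d\ge0$. It therefore replaces $\zeta$ by $\Pi_{\nu,k}\zeta$, which proves (5) in this case.

For general $D$, the derivation of (4) also applies to unitaries on $\mathbb C^D$, so $T_k^\dagger T_k$ commutes with $\mathcal U(D)$. By Schur's lemma it equals $\bigoplus_\nu\mathbb 1\otimes t_\nu$. Compressing with $\iota_V$ and using (4) gives $t_\nu=\Pi_{\nu,k}$.

Finally, $\Pi_{\nu,1}=\mathbb 1$ when $\nu_d\ge1$. Hence $T(\iota_Vf\otimes\phi)=(\iota_V\otimes V)[f(U)U\phi]$, which gives (6). ∎

By (5), $T$ is a contraction. Our processor applies to each input an instrument with $T$ as one Kraus operator. Any other outcome is a *failure*, after which the processor answers arbitrarily. Let $p_{\rm fail}$ be the probability of a failure within $K$ steps.

Put $O=T^\dagger\ell T$. The steps commute, so in the branch without failure we may move step $j$ to the front. The other steps are contractions which do not touch $Q_jB_j$. Hence, for *every* initial program state $\xi$,

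$$\text{risk of answer }j\le\operatorname{tr}[O(\xi\otimes\rho)]+p_{\rm fail}.\tag{7}$$

This is why a program trained for one test can be used for $K$ tests. It remains to choose a small space of programs which rarely fail.

**Lemma 3.** *Let $0<\eta<1$. Suppose that either (a) $\rho_A=\mathbb 1/d$, or (b) $\rho_A\le\tilde\rho$ for a known $\tilde\rho$ of trace 8. There are a subspace $M\subset\mathcal F_D$ of polynomials of degree at most $N$, and a vector $f$ as in Lemma 2, such that:*

- *$\iota_Vf\in M$ for every isometry $V$;*
- *$\Gamma=\int dU\,|f(U)|^2U$ is hermitian, with $1-\eta\le\Gamma\le1$;*
- *$p_{\rm fail}\le\eta$ for every state on $M$.*

*Here $N=O(K+d^2/\sqrt\eta)$ in case (a), and $N=O(K+d^2\ln(2d)/\eta)$ in case (b).*

*Proof of case (a).* Put $L=\lceil\pi/\sqrt\eta\,\rceil$, $s=\lceil d+22K/d+\log_2(1/\eta)\rceil$ and $N=ds+Ld^2$. Let $M$ be the sum of the blocks with $\nu_d\ge s$ and $|\nu|\le N$. Every constituent $\bar\pi_\lambda$ of $\bar\pi_\nu\otimes\pi_\mu$ has $\lambda_d\ge\nu_d-\mu_1$. So (5) and (1) give $p_{\rm fail}\le\mathbb P[\mu_1>s]\le\eta$.

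For $f$ we use a form of the sine state of [25]. Let

$$\varphi(z)=\sqrt{\tfrac2{L+1}}\sum_{l=1}^L\sin\Big(\frac{\pi l}{L+1}\Big)z^{l-1},\qquad\overline{f(U)}=(\det U)^s\,\frac{\det[z_k^{(j-1)L}\varphi(z_k)]}{\det[z_k^{j-1}]},$$

where $z_1,\dots,z_d$ are the eigenvalues of $U$. The quotient is a symmetric polynomial of degree at most $Ld^2$, so $\iota_Vf\in M$.

The $d$ functions $z^{(j-1)L}\varphi(z)$ are orthonormal on the circle. By Weyl's integration formula, $\|f\|=1$ and each eigenvalue has density $|\varphi|^2$ under $|f|^2dU$. Since this measure is invariant under conjugation, $\Gamma=\big(\int z|\varphi|^2\big)\mathbb 1=\cos\frac\pi{L+1}\,\mathbb 1$. ∎

Case (b) is proved in the supplementary material. We also show there that $\lceil d^2/\eta\rceil$ training inputs yield a suitable $\tilde\rho$ with probability $1-O(\eta)$.

We now assemble the learner. Under $|f|^2dU$,

$$\mathbb E\,U\rho U^\dagger=\Gamma\rho\Gamma+\mathbb E\,(U-\Gamma)\rho(U-\Gamma)^\dagger.$$

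The last term is positive with trace at most $2\eta$, and $\operatorname{tr}|\Gamma\rho\Gamma-\rho|\le2\eta$. By (6), the program $\iota_Vf$ of an optimal $V$ therefore has risk at most $R^*_\rho+4\eta$.

Train the program by Lemma 1, with $O$ compressed to $M\otimes Z$. By (7), every answer has excess risk at most $O(\eta)+\sqrt{\ln\dim M/(n+1)}$. Since we may assume $N\ge d^2$,

$$\ln\dim M\le\ln\binom{N+d^2d'}{N}\le N\ln\big(e(1+d')\big).$$

Taking $\eta$ to be a small multiple of $\epsilon$ proves (3) and its improvement for $\rho_A=\mathbb 1/d$. ∎

***Proof of the NFL theorem***.—Let $B=\mathbb C^{d'}$ and $1\le q\le d'-1$. Let $U_1,\dots,U_q$ be independent Haar-random unitaries on $A$, and let $|\Phi\rangle$ be maximally entangled on $AA'$. The data $\rho$ is the $AB$ marginal of

$$|\psi\rangle=\sqrt{1-\gamma^2}\,|\Phi\rangle|0\rangle_B+\frac\gamma{\sqrt q}\sum_{b=1}^q(U_b\otimes\mathbb 1)|\Phi\rangle|b\rangle_B,\tag{8}$$

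so $\rho_A=\mathbb 1/d$. The loss is $\ell=(\mathbb 1-H)/2$, where

$$H=\sum_{b=1}^{d'-1}|0\rangle\langle b|_Q\otimes|b\rangle\langle0|_B+\text{h.c.},\qquad\|H\|=1.$$

A channel $\mathcal E$ has risk $\frac12-\gamma\sqrt{1-\gamma^2}\,S$, where

$$S=\frac1{d\sqrt q}\operatorname{Re}\sum_{b=1}^q\operatorname{tr}\big[U_b^\dagger\,\mathcal E^\dagger(|0\rangle\langle b|)\big].$$

The isometry $V_p=\sqrt p\,|0\rangle_Q\otimes\mathbb 1+\sqrt{(1-p)/q}\,\sum_b|b\rangle_Q\otimes U_b$ has $S=\sqrt{p(1-p)}$. In particular, $S=1/2$ is attainable.

Now fix a learner and feed it halves of $K$ copies of $\Phi$ as test inputs. This defines a channel $\mathcal N$ from the training set to $(A'Q)^{\otimes K}$. For a $d\times d$ matrix $X$, put

$$J_b(X)=\frac1K\sum_{j=1}^K\overline X_{A'_j}\otimes|0\rangle\langle b|_{Q_j},\qquad y_b(X)=\mathcal N^\dagger(J_b(X)),$$

and let $h_b(X)$ be the hermitian part of $y_b(X)$. With $\Psi=\psi^{\otimes n}$, the learner's value of $S$, averaged over the tests, is $q^{-1/2}\sum_b\langle\Psi|h_b(U_b)|\Psi\rangle$.

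We integrate by parts, using the infinitesimal form of Haar invariance as in the supplement of [3]. Let $\tau^\alpha$ be an orthonormal hermitian basis of matrices, so that $\sum_\alpha(\tau^\alpha)^2=d\,\mathbb 1$. Let $\partial_{b\alpha}$ differentiate along $U_b\mapsto e^{it\tau^\alpha}U_b$. The derivative $\partial_{b\alpha}\langle\Psi|h_b(i\tau^\alpha U_b)|\Psi\rangle$ has mean zero. Summing over $b$ and $\alpha$ gives

$$\mathbb ES=\frac2{d\sqrt q}\sum_{b,\alpha}\mathbb E\operatorname{Re}\langle\Psi|h_b(i\tau^\alpha U_b)|\partial_{b\alpha}\Psi\rangle .$$

Since $\langle\Psi|\partial_{b\alpha}\Psi\rangle$ is imaginary, only the part of $\partial_{b\alpha}\Psi$ orthogonal to $\Psi$ contributes. Its squared norm is at most $n\gamma^2/(qd)$, and there are $qd^2$ terms. The Cauchy–Schwarz inequality and $h^2\le\frac12(yy^\dagger+y^\dagger y)$ yield

$$(\mathbb ES)^2\le\frac{2n\gamma^2}{dq}\,\Sigma,\qquad\Sigma=\Big\|\sum_{b,e,a}\big(y_{bea}y_{bea}^\dagger+y_{bea}^\dagger y_{bea}\big)\Big\|.\tag{9}$$

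Here we have exchanged the orthonormal basis $\{i\tau^\alpha U_b\}_\alpha$ for matrix units, writing $y_{bea}=y_b(|e\rangle\langle a|)$. We define $J_{bea}$ in the same way.

We bound $\Sigma$ twice. First, $y_{bea}=\frac1d\langle e|x_b|a\rangle$, where $x_b$ acts on the training set and one input. It is the Heisenberg image of $|0\rangle\langle b|_{Q_j}$ with the other inputs maximally mixed, averaged over $j$. Since $\|x_b\|\le1$, we obtain $\Sigma\le2q/d$.

Second, the Kadison–Schwarz inequality gives $y^\dagger y\le\mathcal N^\dagger(J^\dagger J)$ and $yy^\dagger\le\mathcal N^\dagger(JJ^\dagger)$. Operators on different tests commute, so $\sum[J_{bea},J_{bea}^\dagger]\le dq/K$. In the supplementary material we show that

$$\Big\langle\sum_{b,e,a}J_{bea}^\dagger J_{bea}\Big\rangle\le\frac{22}d+\frac{2d}K\tag{10}$$

in every state which is maximally mixed on $A'^{\otimes K}$, and hence in every output of $\mathcal N$. Therefore $\Sigma\le44/d+5dq/K$. Inserting both bounds into (9),

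$$(\mathbb ES)^2\le n\gamma^2\min\Big\{\frac4{d^2},\;\frac{88}{d^2q}+\frac{10}K\Big\}.\tag{11}$$

Take $q=d'-1$ and put $m=\min\{K+d^2,d^2d'\}$. Use the first entry of (11) when $K\le d^2$, and the second otherwise. This gives $\mathbb ES\le14\gamma\sqrt{n/m}$. For $\gamma=\min\{1/\sqrt2,\sqrt{m/n}/56\}$ we get $\mathbb ES\le1/4$, so the mean excess risk is at least

$$\gamma\sqrt{1-\gamma^2}\,\Big(\frac12-\mathbb ES\Big)\ge\min\Big\{\frac18,\;\frac1{317}\sqrt{\frac mn}\Big\}.$$

This proves (2) for finite $K$, and hence also for $K=\infty$. ∎

***Case study: the fidelity cost of quantum neural networks***.—The QNNs of [16] are channels trained to maximise fidelity with a desired output. Their loss is $\ell=(\mathbb 1-F)/2$, with $B=\mathbb C^{d'}$. For this loss, the price depends on whether inputs can be entangled with labels.

**Theorem 2.** *Consider the loss $(\mathbb 1-F)/2$ and excess risk $\epsilon\le1/20$.*

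*(i) For arbitrary $\rho$, $\Omega(\min\{K+d^2,d^2d'\})$ examples are necessary.*

*(ii) If $\rho$ is promised to be a mixture of product pairs $|\phi\rangle\otimes|\psi\rangle$, then $\Omega(d^2+\min\{K,dd'\})$ examples are necessary, and $O(d(d+d')/\epsilon^4)$ suffice for a classical hypothesis.*

Together with (3), this settles both cases up to logarithms at fixed $\epsilon$.

*Proof.* Use the state (8) with $\gamma^2=1/2$. Let $P_0=|0\rangle\langle0|$, $P_1=\mathbb 1-P_0$ and $\Pi=P_0\otimes P_0+P_1\otimes P_1$, so that $F=H+F\Pi$. Measuring $\{P_0,P_1\}$ on the label gives a fair bit which is independent of the input. Hence $\langle\Pi\rangle=1/2$, and every learner has $\langle F\rangle\le S+1/2$.

The isometry $V_{4/5}$ has $\langle F\rangle\ge S+\langle P_0\otimes P_0\rangle-\langle P_1\otimes P_1\rangle=\frac25+\frac25-\frac1{10}$. Excess risk at most $1/20$ therefore forces $\mathbb ES\ge1/10$, and (11) proves (i).

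If the $U_b$ commute, then $\rho$ is a mixture of product pairs. Taking $q=1$ in (11) thus gives the bound $\Omega(d^2)$ in (ii).

Next take $q=d'-1$ and independent uniformly random diagonal unitaries $U_b$. Repeat the integration by parts with $\tau^a=|a\rangle\langle a|$. It gives $(\mathbb ES)^2\le2n\gamma^2\Sigma'/q$, where $\Sigma'$ keeps only the terms $e=a$ of $\Sigma$. Let $K_a$ count the systems $A'_j$ in state $|a\rangle$. By Cauchy–Schwarz, $\sum_bJ_{baa}^\dagger J_{baa}\le(K_a/K)^2$, and the sum over $a$ has mean at most $1/d+1/K$. The commutators contribute at most $q/K$. Hence

$$(\mathbb ES)^2\le n\gamma^2\Big(\frac4{dq}+\frac6K\Big),$$

which gives $\Omega(\min\{K,dd'\})$.

For the upper bound, define the norm $\|V\|_*=\sup\|(\langle\psi|\otimes\mathbb 1)V|\phi\rangle\|$, over unit vectors $\phi$ and $\psi$. On product pairs, the risks of two isometries differ by at most $\|V-V'\|_*$. A standard net argument shows that a Gaussian tensor $G$ has $\mathbb E\|G\|_*=O(\sqrt{d+d'})$.

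The dual Sudakov inequality [26] covers a Euclidean ball of radius $r$ by $\exp O\big((r\,\mathbb E\|G\|_*/\delta)^2\big)$ balls of $\|\cdot\|_*$-radius $\delta$. Isometries have Euclidean norm $\sqrt d$. They therefore have an $\epsilon/2$-net of isometries whose size has logarithm $O(d(d+d')/\epsilon^2)$. Apply Lemma 1 to this net as before. ∎

For $d=d'$, a network able to represent every channel needs of order $d^4$ parameters. At fixed accuracy, $\Theta(d^2)$ product pairs are nevertheless necessary and sufficient to train it, however noisy they are. If the pairs may be entangled, finding good classical weights takes $\Theta(d^3)$ examples in the worst case. A quantum program trained on $O(d^2\ln^2d)$ such examples does as well for $d^2$ predictions.

***Conclusions***.—We have shown that competing with every channel on $K$ quantum inputs costs $\min\{d^2+K,d^2d'\}$ quantum examples in the worst case, at fixed accuracy and up to logarithms. The result covers arbitrary noise and all learners, including those that never measure their training set.

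Two gaps remain. We do not know which of the logarithms in (3) are necessary. Also, the power $\epsilon^{-2}$ is optimal up to logarithms when $K\ge d^2\ln(2d)/\epsilon$, and for classical hypotheses, but not yet known to be so in general. For small $K$ and large $d'$ we only place the exponent between 2 and 3, or between 2 and $5/2$ for maximally mixed inputs. Finally, Lemma 1 is an existence statement, and we make no claim of efficient training.

## Supplementary material

### Programs for an arbitrary input distribution

*Finding $\tilde\rho$.* The case $d=1$ is trivial. Otherwise we follow the approach of [27], with $n_0=\lceil d^2/\eta\rceil$ copies of $\rho_A$. The random purification channel [28] turns them into $n_0$ copies of one random purification. We regard this as a $d\times d$ matrix $X$ with $XX^\dagger=\rho_A$.

Hayashi's measurement [29] returns a unit vector $\hat X$ with density proportional to $|\langle\hat X,X\rangle|^{2n_0}$. Up to a phase, $\hat X=\sqrt{1-\delta}\,X+\sqrt\delta\,G$. Here $\mathbb E\delta=(d^2-1)/(n_0+d^2)\le\eta$, and $G$ is an independent uniform unit vector orthogonal to $X$.

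A complex Gaussian $d\times d$ matrix has mean squared operator norm $O(d)$. By Jensen's inequality, removing its component along $X$ does not increase this. What remains is $G$ times an independent radius of mean square $d^2-1$. Hence $\mathbb E\|G\|^2=O(1/d)$.

By Markov's inequality, $\delta\le1/2$ and $\delta\|G\|^2\le1/d$ with probability $1-O(\eta)$. Since $(1-\delta)XX^\dagger\le2\hat X\hat X^\dagger+2\delta GG^\dagger$, on this event

$$\rho_A\le\tilde\rho:=4\hat X\hat X^\dagger+4\,\mathbb 1/d,\qquad\operatorname{tr}\tilde\rho=8.$$

*Proof of Lemma 3(b).* Rotate all inputs so that $\tilde\rho$ is diagonal, with entries $r_1\ge\dots\ge r_d$. Put

$$L=\Big\lceil\frac{3+2\ln d}\eta\Big\rceil,\quad N_0=Ld^2+16K,\quad\kappa=\Big\lceil\frac{N_0}{d^2}\Big\rceil+12,\quad N=2\kappa d^2+N_0 .$$

Let $\mathcal B$ be the set of partitions

$$\nu_a=2\kappa d+2L(d-a)+\lceil2Kr_a\rceil+u_a,\qquad u_a\in\{0,\dots,L-1\}.$$

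They satisfy $|\nu|\le N$ and $\nu_a-\nu_{a+1}\ge L$. With $|\nu\rangle$ the unit highest weight vector, define

$$M=\bigoplus_{\nu\in\mathcal B}\mathcal V^D_\nu\otimes\overline{|\nu\rangle},\qquad f(U)=L^{-d/2}\sum_{\nu\in\mathcal B}\sqrt{d_\nu}\;\overline{\langle\nu|\pi_\nu(U)|\nu\rangle}.$$

Then $\|f\|=1$ and $\iota_Vf\in M$.

We first compute $\Gamma$. It is diagonal, because $f$ is invariant under conjugation by diagonal unitaries. For $b<a$ write $\delta_{ba}=\nu_b-\nu_a+a-b\ge L(a-b)$. The squared Clebsch–Gordan coefficient between $|\nu\rangle\otimes|a\rangle$ and $|\nu+e_a\rangle$ is

$$c_{\nu,a}=\prod_{b<a}(1-1/\delta_{ba}).$$

To see this, note that the coefficient is unchanged on restricting to $\mathcal U(a)$. There $\overline{|a\rangle}$ is the highest vector of the dual representation. Reciprocity then identifies $c_{\nu,a}$ with the ratio of the $\mathcal U(a)$ dimensions of $\nu+e_a$ and $\nu$, which is the stated product.

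By Schur orthogonality, $\Gamma_{aa}=L^{-d}\sum c_{\nu,a}\sqrt{d_\nu/d_{\nu+e_a}}$, summed over $\nu$ such that $\nu$ and $\nu+e_a$ both lie in $\mathcal B$. Weyl's dimension formula shows that each summand equals

$$\prod_{b<a}\Big(1-\frac1{\delta_{ba}}\Big)^{1/2}\prod_{b>a}\Big(1+\frac1{\delta_{ab}}\Big)^{-1/2}\ge1-\frac{2+2\ln d}L .$$

There are $L^d(1-1/L)$ summands, so $1-\eta\le\Gamma_{aa}\le1$.

We now bound $p_{\rm fail}$. By (5) it suffices to treat each $\nu\in\mathcal B$ separately. After complex conjugation, the failure probability is $\sum_{\lambda_d<0}p_\lambda$. Here $p_\lambda$ is the probability of finding $|\nu\rangle\langle\nu|\otimes\bar\rho_A^{\otimes K}$ in the $\pi_\lambda$ component of $\pi_\nu(U)\otimes\overline U^{\otimes K}$.

Extend this representation to invertible matrices, replacing $\overline U$ by $(g^{-1})^T$. Evaluate it at $g_v=\mathbb 1-\frac12|v\rangle\langle v|$, with $v$ a uniformly random unit vector. By Schur's lemma, the average over $v$ acts on $\pi_\lambda$ as the positive scalar $\chi_\lambda=\operatorname{tr}\pi_\lambda(g_v)/d_\lambda$. Therefore

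$$\sum_\lambda p_\lambda\chi_\lambda=\mathbb E_v\Big[\langle\nu|\pi_\nu(g_v)|\nu\rangle\,\big(1+\langle v|\rho_A|v\rangle\big)^K\Big].$$

The first factor is a product of powers of leading principal minors. With $\nu_{d+1}=0$, it equals

$$\prod_{j=1}^d\Big(1-\frac12\sum_{a\le j}|v_a|^2\Big)^{\nu_j-\nu_{j+1}}\le e^{-\frac12\sum_a\nu_a|v_a|^2}\le e^{-\kappa d-K\langle v|\tilde\rho|v\rangle}.$$

Since $\rho_A\le\tilde\rho$, we conclude that $\sum_\lambda p_\lambda\chi_\lambda\le e^{-\kappa d}$.

Suppose that $\lambda_d=-u<0$. Every constituent has $\lambda_j\le\nu_j$. Keep only the part of the trace coming from the $\mathcal U(d-1)$ module generated by the highest vector. Weyl's formula gives

$$\chi_\lambda\ge2^u\prod_{j<d}\frac{d-j}{d-j+\nu_j+u}.$$

Put $y=2d+N/d$. Each denominator is at most $y\,e^{(\nu_j+u)/y}$, so their product is at most $y^{d-1}e^{d+u/2}$. Also $(d-1)!\ge d^{d-1}e^{-d}$ and $y/d\le3\kappa$. Hence $\chi_\lambda\ge(3e^2\kappa)^{-d}$. Since $\kappa\ge\max\{12,L\}$,

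$$p_{\rm fail}\le(3\kappa e^{2-\kappa})^d\le e^{-\kappa/2}\le2/L\le\eta.\qquad∎$$

### The collective operator inequality

We prove (10). The operator $\mathsf C=K^2\sum_{b,e,a}J_{bea}^\dagger J_{bea}$ commutes with $U^{\otimes K}$ on $A'^{\otimes K}$. It is therefore block diagonal in the isotypic components. We show that $\mathsf C\le K(\mu_1+d)$ on the component $\mu$.

Let $\Omega$ be a unit vector in this component. Add a $d$-dimensional system $A'_0$, and let $\Theta_j=\sum_e|e\rangle_{A'_0}|e\rangle_{A'_j}$ insert an unnormalised maximally entangled pair. Define

$$\zeta_{jab}=\big(\langle a|_{A'_j}\otimes|0\rangle\langle b|_{Q_j}\big)\Omega,\qquad w_{ab}=\sum_j\Theta_j\zeta_{jab}=K\sum_e|e\rangle_{A'_0}\otimes J_{bea}\Omega .$$

Then $\langle\Omega|\mathsf C|\Omega\rangle=\sum_{a,b}\|w_{ab}\|^2$ and $\sum_{j,a,b}\|\zeta_{jab}\|^2\le K$. By Cauchy–Schwarz,

$$\|w_{ab}\|^4\le\langle w_{ab}|\mathsf P|w_{ab}\rangle\sum_j\|\zeta_{jab}\|^2,\qquad\mathsf P=\sum_j\Theta_j\Theta_j^\dagger .$$

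Here $\mathsf P$ is the operator of port-based teleportation. On the component $\mu'$ of $A'^{\otimes K}$, its nonzero eigenvalues have the form $\mu'_i+d-i$ [30], so they are at most $\mu_1'+d-1$.

The operators $J_{bea}$ transform as $U\otimes\overline U$. Thus $w_{ab}$ only has components with $\mu'_1\le\mu_1+1$, and

$$\|w_{ab}\|^2\le(\mu_1+d)\sum_j\|\zeta_{jab}\|^2 .$$

Summing over $a$ and $b$ proves the claim. Averaging over $\mu$ with $\mathbb E\mu_1\le d+22K/d$ gives (10). ∎
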